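# The Price in Bits of Causal Factorization in Finite Horizon Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear controller of rank $r$ can be implemented over a finite horizon with $r$ real messages, and causality adds nothing to this count. We determine what causality costs when the messages are made of bits, for linear plants with polytopic noise and safety sets. The overhead is measured relative to a volume ratio $V$ that noncausal quantization achieves up to $O(\log 2r)$ bits. For variable-length words, where the cost is the logarithm of the number of possible transcripts, the worst-case overhead is exactly $\log_2(r^r/r!)$, less than 1.45 bits per message. A plant with three states shows that no nonlinear or event-triggered scheme improves on this. If the messages are sent at $p\ge2$ distinct times and $p$ divides $r$, the worst-case overhead is $\Theta(p\log(2r/p))$. With fixed-length words it is $r\log_2r$. Rounding linear messages and treating the errors as bounded noise is worse: its worst-case overhead is $\frac12r\log_2r$ with variable-length words and $\frac32r\log_2r$ with fixed-length words. These last three values are tight up to $O(r)$, and one plant with $r$ states attains all of them. The upper bounds are existence results, with no claim of computational efficiency.

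## I. Introduction

When a network separates the sensor from the actuator, the controller has to be split into an encoder and a decoder. Aspeel, Nylof, Li and Ozay [1] showed that, for linear controllers, the number of real messages this requires equals the rank of the controller. Their *causal factorization* shows that an encoder unaware of future measurements needs no more messages than one that knows them. Networks carry bits, however. Remark 1 of [1] proposes to round the messages and absorb the errors into the noise, and it leaves information-theoretic bounds open. In this work, we give matching upper and lower bounds on the cost of this step, both for that proposal and for arbitrary schemes.

*1) Related works:* The low rank approach has been extended to $L_2$ performance [2] and to multi-agent systems [3], again with real messages. Bit rates for stabilization and invariance are the subject of data-rate theorems [4], [5] and of invariance entropy [6], [7]. Rate-cost bounds for $H_\infty$ control with an uncertain initial state are given in [8], and they match at high rate for scalar plants.

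For mean-square error at high resolution, entropy-coded scalar quantization loses about 0.254 bits per sample against vector quantization [9]. Related bounds for LQG control appear in [10]. Closest to our question, Cont and Heidari [11] quantize causally under a hard error bound on each sample. For stationary sources, they come within two bits per sample of the best block quantizer. Their set of allowed errors is a cube. Safety constraints couple the errors made at different times, so we must handle an arbitrary convex body, and we count bits in the worst case.

Without causality, quantization with errors in a convex body is a covering problem. Covering densities of order $r\log r$ are achievable in dimension $r$ [12], even by lattices [13], but these coverings come with no causal rule. Our proofs use three classical ideas: inscribing cylinders in convex bodies [14], [15], covering by random translates [16], and the absence of large zonotopes in Kashin's sections of the cube [17], [18].

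*2) Contributions:* Consider a safe linear controller of rank $r$, and let $V$ be the volume ratio defined in (3). First, we determine the largest number of bits beyond $V$ that safety can require, over all plants:

| | variable-length words | fixed-length words |
|---|---|---|
| all coders | $\log(r^r/r!)$ | $r\log r\pm O(r)$ |
| rounding treated as noise | $\frac12r\log r\pm O(r)$ | $\frac32r\log r\pm O(r)$ |

The upper bounds are in Theorem 1 and the lower bounds in Theorems 2 and 3. The lower bounds allow any redesign of the controller within the stated class. On the plant of Theorem 3, the proposal of [1] needs $\Omega(r\log r)$ bits while $O(r)$ suffice.

Second, we show that the variable-length overhead is $O(p\log(2r/p))$ when there are $p$ transmission times. This order is optimal when $p\ge2$ divides $r$.

Third, we compare with a controller that knows all the noise in advance. If the constraints are relaxed by a relative margin $\epsilon$, then $\log(e(1+2/\epsilon))$ extra bits per message suffice with variable-length words. In the worst case, $\log(e/\epsilon)$ are necessary as $r\to\infty$ (Theorem 4).

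*3) Notation:* $\log$ is in base 2, and the constants in $O(\cdot)$ are absolute. A convex body is a compact convex set with nonempty interior. Sums and differences of sets are Minkowski operations. $\mathbb B_1$ and $\mathbb B_2$ are the unit balls of the 1-norm and 2-norm in $\mathbb R^r$, and $\Delta_n=\{\eta\in\mathbb R^n\mid\eta\ge0,\ \sum_i\eta_i\le1\}$. For a convex body $\mathcal Y$, $\ell_k(\mathcal Y)$ is the length of the longest segment parallel to the $k$-th axis in the projection of $\mathcal Y$ onto the first $k$ coordinates.

## II. Problem statement

For $t=0,\dots,T-1$, the plant is
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+v_t.\tag{1}$$
The initial state and the noises range over polytopes $\mathcal X_0,\mathcal W_t,\mathcal V_t$. The states $x_1,\dots,x_T$ and the inputs must stay in polytopes $\mathcal X_t,\mathcal U_t$ with nonempty interior.

Stack the initial state and noises into $\xi$, and the constrained states and inputs into $\mathbf z$. Let $\mathcal N$ and $\mathcal S$ be the corresponding product sets. Then
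$$\mathbf z=\mathbf G\xi+\mathbf H\mathbf u,\qquad\mathbf y=\mathbf F\xi+\mathbf P\mathbf u,$$
where $\mathbf P$ is strictly block-lower-triangular. The matrix $\mathbf H$ is injective because $\mathbf z$ contains $\mathbf u$.

**Constraint 1 (Safety).** For all $\xi\in\mathcal N$, the closed loop satisfies $\mathbf z\in\mathcal S$.

Let $\mathbf u=\mathbf K\mathbf y$ be a safe controller, with $\mathbf K$ block-lower-triangular of rank $r\ge1$. By [1, Theorem 1], $\mathbf K=\mathbf D\mathbf E$, where $\mathbf E$ has $r$ rows. Moreover, there are times $t_1\le\dots\le t_r$ such that row $k$ of $\mathbf E$ reads no measurement after $t_k$, and column $k$ of $\mathbf D$ affects no input before $t_k$. Let $p$ be the number of distinct $t_k$. The messages of this loop are
$$\mathbf m(\xi)=\mathbf E(I-\mathbf P\mathbf K)^{-1}\mathbf F\xi,\tag{2}$$
and they range over the polytope $\mathcal M=\mathbf m(\mathcal N)$.

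A convex body $\mathcal E\subset\mathbb R^r$ is *tolerable* if $\mathbf G\xi+\mathbf H\mathbf D(\mathbf m(\xi)+\eta)\in\mathcal S$ for all $\xi\in\mathcal N$ and $\eta\in\mathcal E$. Such a body exists whenever $\mathbf K$ is safe with a positive margin. Our benchmark is
$$V=\log\frac{\operatorname{vol}(\mathcal M+\mathcal E)}{\operatorname{vol}\mathcal E}.\tag{3}$$
Any quantizer of $\mathcal M$ with errors in $\mathcal E$ needs at least $\log(\operatorname{vol}\mathcal M/\operatorname{vol}\mathcal E)$ bits, and a noncausal one achieves $V+O(\log2r)$ [12].

**Example 1 (Supply and demand).** At each of $r$ steps, the sensor observes a demand $y_t\in[0,L]$. The supply $u_t$ must meet the demand, and the total surplus must not exceed 1. With $\mathbf K=I$ we have $\mathcal M=[0,L]^r$ and $\mathcal E=\Delta_r$, so $V\approx\log(L^rr!)$ for large $L$. Rounding each demand up to a multiple of $1/r$ is safe and uses about $\log(L^rr^r)$ bits. We will show that the loss $\log(r^r/r!)$ is unavoidable here, and that no plant forces a larger one. ▲

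**Definition 1 (Coder).** A *coder* sends at each time $t$ a symbol $\sigma_t$ that is a function of $y_0,\dots,y_t$. It applies an input $u_t$ that is a function of $\sigma_0,\dots,\sigma_t$. A *transcript* is a sequence of symbols that occurs for some $\xi\in\mathcal N$. Let $N_t$ be the largest number of values that $\sigma_t$ can take after a common past $\sigma_0,\dots,\sigma_{t-1}$. The two costs are
$$b_{\rm var}=\log(\text{number of transcripts}),\qquad b_{\rm fix}=\sum_t\log N_t.$$

**Remark 1.** Silence can be one of the symbols, so event-triggered schemes are coders. The cost $b_{\rm fix}$ corresponds to words whose lengths are set in advance. The cost $b_{\rm var}$ is a lower bound on the worst-case total length of prefix-free words, and it is attained up to one bit per transmission time. Indeed, if $n$ transcripts extend the past and $n'$ of them continue with $\sigma_t$, give $\sigma_t$ a word of length $\lceil\log(n/n')\rceil$. Kraft's inequality holds, and the logarithms telescope. ◆

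The next definition contains the proposal of [1]. It also allows any number of messages and any linear feedback of past rounding errors.

**Definition 2 (Rounded linear coder).** A *rounded linear coder* sends integers $a_1,\dots,a_J$ at fixed times $\tau_1\le\dots\le\tau_J$. Each $a_j$ is the nearest integer, with a fixed rule for ties, to an affine function $s_j$ of $y_0,\dots,y_{\tau_j}$ and $a_1,\dots,a_{j-1}$. Each $u_t$ is an affine function of the integers received so far. Safety is certified by treating rounding as noise: the affine loop obtained by setting $a_j=s_j+\nu_j$ must satisfy Constraint 1 for all $\nu\in[-\frac12,\frac12]^J$.

**Problem 1.** For safe coders and for rounded linear coders, find the smallest bounds on $b_{\rm var}-V$ and $b_{\rm fix}-V$ that can be guaranteed for all plants, safe controllers of rank $r$, and tolerable sets.

## III. Method

### A. Reformulation as causal quantization

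Group the $r$ coordinates into $p$ consecutive blocks according to their transmission times. A map $Q$ is *causal* if, for each $i$, the first $i$ blocks of $Q(\mathbf m)$ depend only on the first $i$ blocks of $\mathbf m$.

**Lemma 1.** Let $\mathcal E$ be tolerable, and let $Q$ be causal with $Q(\mathbf m)-\mathbf m\in\mathcal E$ for all $\mathbf m\in\mathcal M$. Then sending the blocks of $Q(\mathbf m(\xi))$ at their times and applying $\mathbf u=\mathbf DQ(\mathbf m(\xi))$ is a safe coder with $|Q(\mathcal M)|$ transcripts.

*Proof:* Whatever inputs are applied, (2) gives $\mathbf m(\xi)=\mathbf E(I-\mathbf P\mathbf K)^{-1}(\mathbf y-\mathbf P\mathbf u)$. Hence $m_k$ depends only on the measurements up to $t_k$ and the inputs before $t_k$. The sensor knows these inputs because it knows the symbols it has sent, so the scheme is a coder. It is safe because $\mathcal E$ is tolerable. ∎

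Our first main result gives the upper bounds.

**Theorem 1.** Let $\mathbf K$ be safe, with rank $r\ge1$ and $p$ transmission times, and let $\mathcal E$ be tolerable. There exist:

(a) a safe coder with $b_{\rm var}\le V+\log(r^r/r!)\le V+r\log e$ and $b_{\rm fix}\le V+r\log r+r$;

(b) a safe coder with $b_{\rm var}\le V+11\,p\log(2r/p)$;

(c) a rounded linear coder with $b_{\rm var}\le V+\frac12r\log r+O(r)$ and $b_{\rm fix}\le V+\frac32r\log r+O(r)$.

All three transmit only at the times $t_k$.

The proofs use nothing about $\mathcal M$ and $\mathcal E$ except that $\mathcal M$ is compact and convex and $\mathcal E$ is a convex body. Write $\mathcal Y=\mathcal M+\mathcal E$. We need two standard facts.

First, the number of points of a compact set $\mathcal Y$ in a coset of a lattice $\Lambda$ has the average
$$\operatorname*{avg}_{a}\,|\mathcal Y\cap(a+\Lambda)|=\operatorname{vol}\mathcal Y/\det\Lambda.\tag{4}$$
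Second, every convex body $\mathcal Y\subset\mathbb R^r$ satisfies
$$\prod_{k=1}^r\ell_k(\mathcal Y)\le r!\operatorname{vol}\mathcal Y.\tag{5}$$
To see (5), let $\mathcal Y_k$ be the projection of $\mathcal Y$ onto the first $k$ coordinates. The length of its fibers is a concave function on $\mathcal Y_{k-1}$ with maximum $\ell_k(\mathcal Y)$. Comparison with a cone gives $\operatorname{vol}\mathcal Y_k\ge\ell_k(\mathcal Y)\operatorname{vol}\mathcal Y_{k-1}/k$.

### B. Causal rounding

Part (a) uses an ordinary grid, but it does not round to the nearest point. Algorithm 1 computes, backward in time, sets of errors from which a safe continuation always exists. It then rounds so as to stay in these sets.

> **Algorithm 1** Causal rounding
>
> *Offline.* Set $\mathcal E_r=\mathcal E$. For $k=r,\dots,2$:
> 1. Let $\Gamma(s)$ be the set of $h\in\mathbb R^{k-1}$ whose fiber $\{\eta\mid(h,\eta)\in\mathcal E_k\}$ is nonempty and has length at least $s$.
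> 2. Choose $\delta_k$ to maximize $s\operatorname{vol}\Gamma(s)$, and set $\mathcal E_{k-1}=\Gamma(\delta_k)$.
>
> Let $\delta_1$ be the length of $\mathcal E_1$.
>
> *Online.* For $k=1,\dots,r$, choose $q_k$ on a given grid of step $\delta_k$ such that $(q_1-m_1,\dots,q_k-m_k)\in\mathcal E_k$.

**Lemma 2.** For every convex body $\mathcal E\subset\mathbb R^r$ there are steps $0<\delta_k\le\ell_k(\mathcal E)$ with
$$\prod_{k=1}^r\delta_k=\frac{r!}{r^r}\operatorname{vol}\mathcal E$$
and the following property. For every coset of $\Lambda=\delta_1\mathbb Z\times\dots\times\delta_r\mathbb Z$, there is a map $Q$ from $\mathbb R^r$ to that coset such that $Q(\mathbf m)-\mathbf m\in\mathcal E$ and $Q(\mathbf m)_k$ depends only on $m_1,\dots,m_k$.

Inequality (6) below is the classical bound for cylinders inscribed in a convex body (see [14], [15]). We include its proof.

*Proof:* Suppose that $\mathcal E_k$ is a convex body, $k\ge2$, and let $\bar s$ be its largest fiber length. Fiber length is concave, so the sets $\Gamma(s)$ are compact and convex. By the Brunn–Minkowski inequality, $g(s)=(\operatorname{vol}\Gamma(s))^{1/(k-1)}$ is concave on $[0,\bar s]$. It is also nonincreasing and left-continuous, so $sg(s)^{k-1}$ attains a positive maximum at some $\delta=\delta_k$. In particular, $\mathcal E_{k-1}$ is a convex body.

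By maximality, $g(s)\le g(\delta)(\delta/s)^{1/(k-1)}$, with equality at $\delta$. Since $g$ is concave, it lies below the tangent of the right-hand side at $\delta$:
$$g(s)\le g(\delta)\,\frac{k-s/\delta}{k-1},\qquad 0\le s\le\bar s.$$
Hence $\bar s\le k\delta$, and integration gives
$$\operatorname{vol}\mathcal E_k=\int_0^{\bar s}g(s)^{k-1}ds\le\Big(\frac k{k-1}\Big)^{k-1}\delta_k\operatorname{vol}\mathcal E_{k-1}.\tag{6}$$
The product of the factors $(k/(k-1))^{k-1}$ over $k=2,\dots,r$ is $r^r/r!$. Thus $\prod_k\delta_k\ge(r!/r^r)\operatorname{vol}\mathcal E$, and we decrease $\delta_1$ to obtain equality. Each $\mathcal E_k$ lies in the projection of $\mathcal E$, so $\delta_k\le\ell_k(\mathcal E)$.

If the past errors lie in $\mathcal E_{k-1}$, the admissible values of $q_k$ form a closed interval of length at least $\delta_k$. This interval contains a grid point, so the online step never fails. ∎

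*Proof of Theorem 1(a):* Apply Lemma 2. By (4), some coset has at most $\operatorname{vol}\mathcal Y/\det\Lambda=2^Vr^r/r!$ points in $\mathcal Y$. Since $Q(\mathcal M)\subset\mathcal Y$, Lemma 1 gives the bound on $b_{\rm var}$.

Given $q_1,\dots,q_{k-1}$, the number of possible $q_k$ is at most $\ell_k(\mathcal Y)/\delta_k+1$. This is at most $2\ell_k(\mathcal Y)/\delta_k$, because $\delta_k\le\ell_k(\mathcal E)\le\ell_k(\mathcal Y)$. By (5),
$$2^{b_{\rm fix}}\le2^r\,r!\operatorname{vol}\mathcal Y\Big/\prod_k\delta_k=2^V(2r)^r.\tag{7}$$
∎

### C. Several messages per transmission

Messages sent at the same time can be quantized jointly. The difficulty is that one codebook must serve many different past errors. We therefore choose the codebooks at random, backward in time, and discard the pasts that they fail to serve. This destroys convexity, so we work with finite sets.

**Lemma 3.** Let $\mathcal A,\mathcal T\subset\mathbb Z^r$ be finite, with $\mathcal A\neq\emptyset$. There is a causal map $Q:\mathbb Z^r\to\mathbb Z^r$ such that $Q(\mathbf n)-\mathbf n\in\mathcal A$ for all $\mathbf n$, and
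$$|\mathcal T\cap Q(\mathbb Z^r)|\le16^p\Big(1+\frac{\log|\mathcal A|}p\Big)^{3p}\frac{|\mathcal T|}{|\mathcal A|}.$$

*Proof:* Let $d_i$ be the size of block $i$. We construct nonempty sets $\mathcal A_i$ of vectors with $i$ blocks, starting from $\mathcal A_p=\mathcal A$. The set $\mathcal A_0$ will consist of the empty vector.

*Choice of a fiber size.* For a prefix $h$ with $i-1$ blocks, let $\mathcal A_i(h)=\{f\in\mathbb Z^{d_i}\mid(h,f)\in\mathcal A_i\}$. Let $n(s)$ be the number of $h$ with $|\mathcal A_i(h)|\ge s$, so that $\sum_{s\ge1}n(s)=|\mathcal A_i|$. Grouping the integers dyadically gives $\sum_{s\ge1}1/(s\log^2(2s))\le\pi^2/6<2$. Hence there is an integer $s=s_i$ such that, with $\lambda_i=\log(2s)$,
$$s\,n(s)\ge|\mathcal A_i|/(2\lambda_i^2).$$

*Choice of a codebook.* Split the circle $\mathbb R/\mathbb Z$ into $M=4s^2$ equal half-open arcs. Let $\Omega_i$ be the union of $\lceil(M/s)\ln(4sM)\rceil$ arcs drawn independently and uniformly. Its length satisfies
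$$|\Omega_i|\le\frac{\ln(16s^3)}s+\frac1M\le\frac{4\lambda_i}s.$$
Independently, draw $\theta_i$ uniformly in $(\mathbb R/\mathbb Z)^{d_i}$. Call a prefix $h$ with $|\mathcal A_i(h)|\ge s$ *good* if for every $\alpha\in\mathbb R/\mathbb Z$ some $f\in\mathcal A_i(h)$ has $\alpha+\theta_i^\top f\in\Omega_i$.

Each such prefix is good with probability at least $1/2$. To see this, fix $s$ points of $\mathcal A_i(h)$. For two distinct points $f,f'$, the difference $\theta_i^\top(f-f')$ is uniform on the circle. So, except with probability at most $s^2/M=1/4$, the $s$ values $\theta_i^\top f$ are at mutual distance at least $1/M$. In that case, their translates by any $\alpha$ occupy $s$ distinct arcs. As $\alpha$ goes around the circle, at most $sM$ sets of $s$ arcs occur. Each of them is missed by $\Omega_i$ with probability at most $1/(4sM)$. A union bound proves the claim.

Fix $\theta_i$ and $\Omega_i$ for which at least $n(s)/2$ prefixes are good, and let $\mathcal A_{i-1}$ be the set of good prefixes. Then
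$$s_i|\mathcal A_{i-1}|\le|\mathcal A_i|\le4s_i\lambda_i^2|\mathcal A_{i-1}|.$$
Multiplying over $i$,
$$\prod_is_i\le|\mathcal A|\le\prod_i4s_i\lambda_i^2.\tag{8}$$

*The quantizer.* Draw $\alpha_1,\dots,\alpha_p$ independently and uniformly on the circle, and let $\mathcal C_i=\{q\in\mathbb Z^{d_i}\mid\alpha_i+\theta_i^\top q\in\Omega_i\}$. Suppose that the past errors form a vector $h\in\mathcal A_{i-1}$ and that the next block is $\mathbf n_i$. Since $h$ is good, some $f\in\mathcal A_i(h)$ has $\mathbf n_i+f\in\mathcal C_i$. We output $\mathbf n_i+f$, and the errors now form the vector $(h,f)\in\mathcal A_i$. This defines a causal map into $\prod_i\mathcal C_i$ with errors in $\mathcal A$.

By (8), the expected number of points of $\mathcal T$ in $\prod_i\mathcal C_i$ is
$$|\mathcal T|\prod_i|\Omega_i|\le\frac{|\mathcal T|}{|\mathcal A|}\prod_i16\lambda_i^3.$$
Also by (8), $\sum_i\lambda_i\le p+\log|\mathcal A|$. The arithmetic–geometric mean (AM–GM) inequality concludes the proof. ∎

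*Proof of Theorem 1(b):* Let $\gamma=p/(2r)\le1/2$, and let $\Lambda$ be the lattice given by Lemma 2 for $\gamma\mathcal E$. Put
$$\mu=\frac{\operatorname{vol}((1-\gamma)\mathcal E)}{\det\Lambda}=\Big(\frac{1-\gamma}\gamma\Big)^r\frac{r^r}{r!}.$$
Since $1\le r^r/r!\le e^r/2$, we have $1\le\mu\le\frac12(e/\gamma)^r$.

By (4), some coset $a+\Lambda$ has at least $\lceil\mu\rceil$ points in $(1-\gamma)\mathcal E$. Let $\mathcal A$ consist of exactly $\lceil\mu\rceil$ of them, so that $\log|\mathcal A|\le r\log(2er/p)$. By (4) again, there is $a'$ such that $\mathcal T=\mathcal Y\cap(a+a'+\Lambda)$ has at most $\operatorname{vol}\mathcal Y/\det\Lambda$ points.

Round $\mathbf m$ by Lemma 2 to $\mathbf m'\in a'+\Lambda$ with $\mathbf m'-\mathbf m\in\gamma\mathcal E$. Then apply Lemma 3, identifying the cosets with $\mathbb Z^r$ coordinate by coordinate, to obtain $\mathbf q$ with $\mathbf q-\mathbf m'\in\mathcal A$. The composition is causal. By convexity, $\mathbf q-\mathbf m\in\gamma\mathcal E+(1-\gamma)\mathcal E=\mathcal E$. In particular, $\mathbf q\in\mathcal T$ when $\mathbf m\in\mathcal M$.

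Finally, $|\mathcal T|/|\mathcal A|\le2^V(1-\gamma)^{-r}\le2^{V}4^{\gamma r}=2^{V+p}$. With $x=r/p\ge1$, Lemmas 1 and 3 give
$$b_{\rm var}\le V+5p+3p\log\big(1+x\log(2ex)\big)\le V+11\,p\log(2x),$$
where we used $1+x\log(2ex)\le4x^2$. ∎

### D. Rounding errors as noise

*Proof of Theorem 1(c):* Let $c+R_0\mathbb B_2$ be the ellipsoid of largest volume in $\mathcal E$. By Cholesky factorization, we may take $R_0$ lower triangular with positive diagonal. Ball [19] proved that a convex body whose largest ellipsoid is $\mathbb B_2$ has volume at most that of the circumscribed regular simplex, namely $r^{r/2}(r+1)^{(r+1)/2}/r!=2^{O(r)}$. Hence $R=2R_0/\sqrt r$ satisfies
$$c+R\,[-\tfrac12,\tfrac12]^r\subset\mathcal E,\qquad\log\det R\ge\log\operatorname{vol}\mathcal E-\tfrac12r\log r-O(r).$$

For an offset $q^\circ$, round each coordinate of $\mathbf s=R^{-1}(\mathbf m+c-q^\circ)$ to obtain $\mathbf a=\mathbf s+\nu$. Apply $\mathbf u=\mathbf D\mathbf q$ with $\mathbf q=q^\circ+R\mathbf a$. The sensor computes $\mathbf m$ as in Lemma 1, and $R$ is lower triangular, so the maps are causal and affine. Moreover, $\mathbf q-\mathbf m=c+R\nu\in\mathcal E$ for every $\nu\in[-\frac12,\frac12]^r$. This is therefore a rounded linear coder.

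By (4), some $q^\circ$ gives at most $\operatorname{vol}\mathcal Y/\det R$ transcripts. Given the earlier integers, $q_k$ lies on a grid of step $R_{kk}\le\ell_k(\mathcal E)$. As in (7), $2^{b_{\rm fix}}\le2^rr!\operatorname{vol}\mathcal Y/\det R$. Both bounds follow. ∎

## IV. Worst-case demonstrations

We now show that the bounds of Theorem 1 are tight. In each example, $\mathbf K=\mathbf D=\mathbf E=I$. In Theorems 2 and 3, $V$ is computed with the largest tolerable set. The coders in the lower bounds need not be derived from $\mathbf K$.

### A. Arbitrary coders

For a convex body $\mathcal C\subset\mathbb R^d$ containing 0, let $\varphi(\eta)=\min\{\rho\ge0\mid\eta\in\rho\mathcal C\}$, with $\varphi(\eta)=\infty$ if there is no such $\rho$.

**Lemma 4.** Let $L,\beta>0$. Suppose that a coder guarantees $\sum_{t=0}^{p-1}\varphi(u_t-y_t)\le\beta$ for all $y_0,\dots,y_{p-1}\in[0,L]^d$. Then it has at least $(Lp/\beta)^{pd}/(\operatorname{vol}\mathcal C)^p$ transcripts.

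*Proof:* Assume that there are finitely many transcripts, and put $\omega=L^d/\operatorname{vol}\mathcal C$. For each first symbol $\sigma$, let $u^\sigma$ be the resulting input. Let $\rho_\sigma\le\beta$ be the supremum of $\varphi(u^\sigma-y_0)$ over the $y_0$ that produce $\sigma$. The sets $u^\sigma-\rho_\sigma\mathcal C$ cover $[0,L]^d$, so
$$\sum_\sigma\rho_\sigma^d\ge\omega.\tag{9}$$
This proves the case $p=1$.

For $p>1$, fix a $y_0$ that produces $\sigma$, and let $\rho=\varphi(u^\sigma-y_0)$. The remaining steps form a coder with budget $\beta-\rho$. This budget is positive, since a zero budget would require infinitely many transcripts. By induction, the number of transcripts that start with $\sigma$ is at least
$$\omega^{p-1}\Big(\frac{p-1}{\beta-\rho}\Big)^{(p-1)d}\ge\omega^{p-1}\rho^d\Big(\frac p\beta\Big)^{pd}.$$
The last step is the AM–GM inequality $\rho\,((\beta-\rho)/(p-1))^{p-1}\le(\beta/p)^p$. Take the supremum over $y_0$, sum over $\sigma$, and use (9). ∎

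**Theorem 2.** Let $p,d\ge1$, $r=pd$ and $\epsilon>0$. There is a time-invariant plant with $2d+1$ states, $d$ inputs, $d$ outputs and box constraints with the following properties. Every safe linear controller has rank $r$. The controller $\mathbf K=I$ is safe and has $p$ transmission times. Every safe coder has
$$b_{\rm var}\ge V+\log\frac{r^r}{r!}-p\log\frac{d^d}{d!}-\epsilon.\tag{10}$$
For $d=1$, the plant has three states and the right-hand side is $V+\log(r^r/r!)-\epsilon$. For $p\ge2$, the right-hand side is at least $V+\frac{p-1}2\log(2r/p)-\epsilon$.

*Proof:* We realize Example 1 with $d$ demands per step. Let $T=p$ and $L>1$. The state is $(y_t,\eta_t,c_t)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$, its first component is measured exactly, and
$$y_{t+1}=w_t,\qquad\eta_{t+1}=u_t-y_t,\qquad c_{t+1}=c_t+\mathbf 1^\top(u_t-y_t).$$
Here $y_0,w_t\in[0,L]^d$, $\eta_0=0$ and $c_0=0$. The constraint sets are $\mathcal X_t=[0,L]^d\times[0,1]^{d+1}$ and $\mathcal U_t=[0,L+1]^d$.

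Safety is equivalent to $\mathbf u-\mathbf y\in\Delta_r$ for all $\mathbf y\in[0,L]^r$. Thus $\mathbf K=I$ is safe, $\mathcal E=\Delta_r$, and $V\le\log((L+1)^rr!)$.

If a safe linear controller were singular, its kernel would contain a vector $\zeta$ with $\|\zeta\|_\infty=L$. The positive and negative parts of $\zeta$ lie in $[0,L]^r$ and receive the same input. Safety would then give $\|\zeta\|_\infty\le1$, a contradiction.

Lemma 4 with $\mathcal C=\Delta_d$ and $\beta=1$ gives $2^{b_{\rm var}}\ge L^rr^r(d!/d^d)^p$. Choosing $L$ so that $r\log(1+1/L)\le\epsilon$ proves (10).

Finally, Stirling's bounds $\sqrt{2\pi n}\le n!\,e^n/n^n\le e\sqrt n$ give
$$\log\frac{r^r}{r!}-p\log\frac{d^d}{d!}\ge\frac{p-1}2\log(2d)+\frac12\log\frac{2\pi^p}{e^2p}.$$
The last term is positive for $p\ge2$. ∎

### B. Fixed-length words and rounded linear coders

We use two published results.

- (Kashin [17].) There is an absolute constant $\kappa>0$ such that, for every $r$, some orthogonal $\Psi\in\mathbb R^{r\times r}$ satisfies $\|g\|_1+\|\Psi g\|_1\ge\kappa\sqrt r\,\|g\|_2$ for all $g\in\mathbb R^r$.
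- (Vaaler [20].) Every $k$-dimensional section through the center of a cube of side 1 has $k$-dimensional volume at least 1.

Define the symmetric polytope $\mathcal K=\{\eta\mid\|\eta\|_\infty\le1,\ \|\Psi\eta\|_\infty\le1\}$. The isometry $\eta\mapsto(\eta,\Psi\eta)/\sqrt2$ maps $\mathcal K$ onto a central section of a cube of side $\sqrt2$. Hence $\operatorname{vol}\mathcal K\ge2^{r/2}$.

The *shift plant* has horizon $T=r$, coordinates indexed by $0,\dots,r-1$, and dynamics
$$x_{t+1}=\big(x_t^{(1)},\dots,x_t^{(r-1)},\,x_t^{(0)}-u_t\big),\qquad y_t=x_t^{(0)}.$$
It satisfies $\mathbf y=x_0$ and $x_r=x_0-\mathbf u$.

**Theorem 3.** Consider the shift plant without noise, with $\mathcal X_0=2r\mathbb B_1$ and $\mathcal X_r=\mathcal K$. Let $\mathcal X_t=[-2r,2r]^r$ for $0<t<r$, and $\mathcal U_t=[-2r-1,2r+1]$. Every safe linear controller has rank $r$, and $0\le V\le3.53\,r$. Moreover:

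(a) some safe coder has $b_{\rm var}<5r$;

(b) every safe coder has $b_{\rm fix}\ge r\log(2r)$;

(c) every rounded linear coder has $b_{\rm var}\ge r\log(\kappa r^{1/2}/2)$ and $b_{\rm fix}\ge r\log(\kappa r^{3/2}/2)$.

*Proof:* Safety is equivalent to $x_0-\mathbf u\in\mathcal K$, because this implies the other constraints. So $\mathbf K=I$ is safe and $\mathcal E=\mathcal K$. A singular linear controller would leave unchanged some $x_0$ with $\|x_0\|_1=2r$. Such a state has $\|x_0\|_\infty\ge2$ and lies outside $\mathcal K$.

Since $\mathcal K\subset r\mathbb B_1$, we have $2^V\le(6r)^r/(r!\,2^{r/2})\le(6e/\sqrt2)^r$, so $V\le3.53\,r$. Theorem 1(a) then gives (a).

For (b), fix $t$. Let $x_0$ equal $s\in[-2r,2r]$ in coordinate $t$ and zero elsewhere. The symbols before time $t$ do not depend on $s$, and $u_t$ must lie within 1 of $s$. Hence $N_t\ge2r$.

For (c), the affine loop of Definition 2 has the form
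$$\mathbf u=\mathbf u^\circ+\Theta x_0+\sum_{j=1}^J2\nu_jg_j,$$
where $\Theta$ is lower triangular and $g_j\in\mathbb R^r$ vanishes at times before $\tau_j$. Subtract the safety conditions for $(x_0,\nu)$ and $(-x_0,-\nu)$ and divide by 2. Since $\mathcal K$ is convex and symmetric,
$$(I-\Theta)x_0-\sum_j2\nu_jg_j\in\mathcal K$$
for all admissible $x_0$ and $\nu$.

Taking $\nu=0$ gives $2r|1-\Theta_{tt}|\le1$, so $\Theta_{tt}\ge1/2$. Taking $x_0=0$ shows that the zonotope $\mathcal Z=\sum_j[-g_j,g_j]$ lies in $\mathcal K$. Thus $\sum_j|g_j^{(t)}|\le1$ and $\sum_j|(\Psi g_j)^{(t)}|\le1$ for every $t$. Summing over $t$ and using Kashin's inequality,
$$\sum_j\|g_j\|_2\le2\sqrt r/\kappa.\tag{11}$$

The volume of $\mathcal Z$ is $2^r$ times the sum of the absolute determinants of all sets of $r$ generators. By Hadamard's inequality and (11),
$$\operatorname{vol}\mathcal Z\le\frac{2^r}{r!}\Big(\sum_j\|g_j\|_2\Big)^r\le\frac{(4\sqrt r/\kappa)^r}{r!}.$$
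Each run of the coder is a run of the affine loop for some $\nu$. A transcript determines $\mathbf u$, and so it confines $\Theta x_0$ to a translate of $\mathcal Z$. These translates cover $\Theta\mathcal X_0$, whose volume is at least $2^{-r}(4r)^r/r!$. There are therefore at least $(\kappa\sqrt r/2)^r$ transcripts.

For $b_{\rm fix}$, use the initial states from (b). The integers sent before time $t$ and their rounding errors do not depend on $s$. Hence $u_t$ differs from $\Theta_{tt}s$ by a constant plus a term of magnitude at most $\rho_t=\sum_{j:\tau_j=t}|g_j^{(t)}|$. As $\Theta_{tt}s$ sweeps an interval of length at least $2r$, we get $N_t\rho_t\ge r$. By (11), $\sum_t\rho_t\le2\sqrt r/\kappa$, and the AM–GM inequality gives $\prod_t\rho_t\le(2/(\kappa\sqrt r))^r$. Thus $\prod_tN_t\ge(\kappa r^{3/2}/2)^r$. ∎

**Remark 2.** Since $V=O(r)$ on this plant, Theorems 1 and 3 determine its four optimal costs. Up to $O(r)$, they are $0$, $\frac12r\log r$, $r\log r$ and $\frac32r\log r$. The state dimension here is $r$. We do not claim these logarithmic losses for plants of fixed dimension. ◆

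### C. Comparison with a clairvoyant controller

The benchmark $V$ depends on the chosen controller. To remove this dependence, let $b^\circ$ be the logarithm of the smallest size of a set of input sequences that contains a safe sequence for each $\xi\in\mathcal N$. This is a finite-horizon version of the spanning number of [6]. It is the cost for a sensor that knows $\xi$ in advance, and every safe coder has $b_{\rm var}\ge b^\circ$.

Define the relaxed constraint set $\mathcal S_\epsilon=\mathcal S+\frac\epsilon2(\mathcal S-\mathcal S)$. For a box, this is the dilation by $1+\epsilon$ about its center.

**Theorem 4.** Let $\epsilon>0$, and compute $b^\circ$ for the original set $\mathcal S$. If a linear controller of rank $r\ge1$ is safe for $\mathcal S$, then some coder is safe for $\mathcal S_\epsilon$ and has
$$b_{\rm var}\le b^\circ+r\log\big(e(1+2/\epsilon)\big).$$
Conversely, for every $r$ there is such an instance, with $r$ states, on which every coder that is safe for $\mathcal S_\epsilon$ has
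$$b_{\rm var}\ge b^\circ+r\log(e/\epsilon)-O(\log2r).$$

*Proof:* For the upper bound, assume $b^\circ<\infty$. Let $\mathcal E_0=\{\eta\mid\mathbf H\mathbf D\eta\in\frac12(\mathcal S-\mathcal S)\}$. This is a symmetric convex body, because $\mathbf H\mathbf D$ is injective and $\mathcal S$ has nonempty interior. The body $\epsilon\mathcal E_0$ is tolerable for $\mathcal S_\epsilon$.

For each of the $2^{b^\circ}$ sequences $\mathbf u^i$, let $\mathcal M_i$ be the image under $\mathbf m$ of the polytope $\{\xi\in\mathcal N\mid\mathbf G\xi+\mathbf H\mathbf u^i\in\mathcal S\}$. These sets cover $\mathcal M$. For $\xi$ in that polytope, both $\mathbf u^i$ and $\mathbf D\mathbf m(\xi)$ are safe, so $\mathbf H\mathbf D\mathbf m(\xi)-\mathbf H\mathbf u^i\in\mathcal S-\mathcal S$. Hence $\mathcal M_i-\mathcal M_i\subset4\mathcal E_0$.

With $\mathcal Y_i=\mathcal M_i+\epsilon\mathcal E_0$, the Brunn–Minkowski inequality gives
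$$\operatorname{vol}\mathcal Y_i\le\operatorname{vol}\tfrac12(\mathcal Y_i-\mathcal Y_i)\le(2+\epsilon)^r\operatorname{vol}\mathcal E_0.$$
So $V\le b^\circ+r\log(1+2/\epsilon)$ for $\mathcal E=\epsilon\mathcal E_0$, and Theorem 1(a) applies.

For the lower bound, take the shift plant with $L=4r$, $\mathcal X_0=[0,L]^r$ and $\mathcal X_r=\mathbb B_1$. Add a single noise term $w_{r-1}\in\mathbb B_1$ at the last step, so that $x_r=x_0-\mathbf u+w_{r-1}$. Let all other constraint sets be cubes of radius $L+2$ centered at 0. Then $\mathbf K=I$ is safe.

A coder never observes $w_{r-1}$, so safety for $\mathcal S_\epsilon$ forces $\|\mathbf u-x_0\|_1\le\epsilon$. Lemma 4 with $d=1$, $p=r$ and $\mathcal C=[-1,1]$ gives $b_{\rm var}\ge r\log(Lr/(2\epsilon))$.

A clairvoyant sensor only has to quantize $x_0+w_{r-1}\in[-1,L+1]^r$ with error in $\mathbb B_1$, which also satisfies the other constraints. The quantizer constructed for Theorem 1(b), used with a single block, gives
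$$b^\circ\le\log\big((L+4)^rr!/2^r\big)+11\log(2r).$$
Subtracting, and using $(1+4/L)^r\le e$ and $r^r/r!\ge e^{r-1}/\sqrt r$, proves the claim. ∎

## V. Conclusion

Causality is free for real messages, but it has a price in bits. For variable-length words, the worst-case overhead of a rank $r$ controller is exactly $\log(r^r/r!)$, and grouping the messages into $p$ transmissions reduces it to $O(p\log(2r/p))$. In the worst case, treating rounding errors as noise costs about $\frac12\log r$ more bits per message, and fixing the word lengths costs about $\log r$ more. These two losses add up, and both are tight. Two questions remain open: whether the rounding of Algorithm 1 can be approximated efficiently, and how large these two losses can be when the state dimension is fixed.
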